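# Sharp Rates for Penalized Dynamic Bradley–Terry Estimation with Many Items and Arbitrary Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards often rank many items and choose new comparisons in response to earlier results. The existing error bound for penalized basis fits in the dynamic Bradley–Terry (BT) model assumes a fixed number of items, independent and identically distributed comparisons, and a leverage condition. We remove all three assumptions for Sobolev penalties. With $J$ items, $n\ge J$ comparisons and smoothness $s$, let $\delta_n=(J/n)^{2s/(2s+1)}$. Under a first-derivative penalty, the squared log-odds error is $O(\delta_n)$ on every schedule, including adaptive and disconnected ones, and this rate is minimax. Under a penalty of order $s\ge2$ with the usual tuning, the worst-case error has exact order $\sqrt J\,\delta_n$. One additional convex penalty restores the minimax rate for every $s$. For fixed $J$, we also obtain faster trajectory recovery under polynomially weakening designs.

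## 1 Introduction

Anonymous (2026) fits time-varying BT abilities by penalized likelihood over a temporal basis. Theorem 1 of that paper bounds the design-weighted squared log-odds error by $O_p(w_n)$, where $w_n$ is the sum of an approximation term, a penalty term and $d_n/n$, and $d_n$ is the number of coefficients. The theorem assumes fixed $J$, i.i.d. comparisons, a nonsingular Gram matrix, and $\ell_n^2w_n\to0$, where $\ell_n^2$ is the largest population leverage. Dependent schedules are left as an open problem.

Since $\ell_n^2\ge d_n$, the leverage condition forces $d_n^2=o(n)$. If $J$ grows and the basis has the rate-optimal size $(n/J)^{1/(2s+1)}$, this requires $n\gg J^{4s/(2s-1)}$, which is $n\gg J^4$ for $s=1$. The condition is there to keep the fitted log odds bounded. Without it, the logistic loss grows only linearly in a large error, so a good likelihood need not mean a small squared error.

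**Our Contributions** Our main result is a finite-sample bound with no condition on the schedule. For a first-derivative penalty, the unconstrained fit attains the rate $(J/n)^{2/3}$ whenever $n\ge J$. The proof does not show that the fit is bounded. It cuts the error into layers and shows that their contributions decay geometrically.

Second, we show that first order is the only integer order with this property. At every higher order, including the curvature penalty, the usual tuning loses exactly a factor $\sqrt J$ in the worst case, and retuning cannot in general avoid a polynomial loss. Adding a sup-norm penalty removes the loss.

Third, for fixed $J$ and information decaying with exponent $\alpha$ at all resolutions, we improve the trajectory rate from $n^{-(2s-\alpha)/(2s+1)}$, for $\alpha<2s-1$, to $n^{-4s^2/\{(2s+1)(2s+\alpha)\}}$, for all $\alpha\ge0$.

**Related Work** Guarantees for local dynamic rankers rely on connectivity of a smoothed comparison graph (Bong et al., 2020; Karlé & Tyagi, 2023). Those for penalized least squares along a time axis assume a connected graph at each time (Araya et al., 2023; Tyagi, 2025). Recent static results involve a spectral gap (Han et al., 2026; Yang & Ma, 2026) or a design-dependent sample-size threshold (Li & Xu, 2026). Chardon et al. (2026) treat worst-case designs, but for the likelihood-ratio statistic. The spline theories of Huang & Su (2021) and Cattaneo et al. (2024) assume a design density bounded below.

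Our first-order estimator is essentially the whole-history rating of Coulom (2008). For fixed $J$ and independent data, the rate $n^{-2s/(2s+1)}$ for penalized likelihood is classical (Mammen & van de Geer, 1997). Our proofs borrow the truncation method of Stampacchia (1965) and martingale chaining with an offset (Rakhlin & Sridharan, 2014). Level-set arguments for static BT models, under connectivity assumptions, appear in Simons & Yao (1999) and Han et al. (2020, 2026).

## 2 Methodology

There are $J\ge2$ items and $n\ge J$ comparisons. Comparison $r$ has a time and a pair, $X_r=(T_r,I_r,I_r')$ with $T_r\in[0,1]$, and an outcome $Y_r\in\{0,1\}$. For a vector of functions $h=(h_1,\dots,h_J)$ and $x=(t,i,j)$, write $h(x)=h_i(t)-h_j(t)$. Call $h$ *centered* if $\sum_ih_i=0$. The data are adapted to a filtration $(\mathcal F_r)$, and for a centered $\beta^0$,

$$\Pr(Y_r=1\mid\mathcal F_{r-1},X_r)=\sigma\{\beta^0(X_r)\},\qquad \sigma(u)=(1+e^{-u})^{-1}.\tag{1}$$

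**Dependent schedules** The conditional law of $X_r$ given $\mathcal F_{r-1}$ is unrestricted. Let $Q_n$ be the average of these $n$ conditional laws. For i.i.d. data, $Q_n$ is the design distribution. When the past determines each $X_r$, it is the empirical distribution of the schedule. We write $\widehat{\mathbb E}$ for the sample average, and $\bar{\mathbb E}$ for integration over $X\sim Q_n$ with $Y$ drawn as in (1).

**Penalized estimation** Fix an integer $s\ge1$, and give $W=W^{s,2}[0,1]$ the Hilbert norm

$$\|f\|^2=\sum_{k<s}f^{(k)}(0)^2+\int_0^1f^{(s)}(t)^2\,dt.\tag{2}$$

There is a constant $c_s$ with $\|f\|_\infty\le c_s\|f\|$. For $h\in W^J$, put $\mathcal J(h)=J^{-1}\sum_i\|h_i\|^2$ and $\|h\|_\infty=\max_i\|h_i\|_\infty$. Let $\mathcal S\subset W$ be the span of a finite basis, and let $\mathcal B$ be the set of centered elements of $\mathcal S^J$. With $\mathcal L_n(\beta)=\widehat{\mathbb E}[\log\{1+e^{\beta(X)}\}-Y\beta(X)]$ and $\rho>0$, define

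$$\widehat\beta=\operatorname*{argmin}_{\beta\in\mathcal B}\{\mathcal L_n(\beta)+\rho\mathcal J(\beta)\},\qquad
\widetilde\beta=\operatorname*{argmin}_{\beta\in\mathcal B}\{\mathcal L_n(\beta)+\rho\mathcal J(\beta)+\rho\|\beta\|_\infty^2\}.$$

Both criteria are strongly convex, so both minimizers exist and are unique. The first is the estimator of Anonymous (2026), with the penalty matrix induced by (2) and weight $\rho/J$. Centering preserves $\mathcal L_n$ and does not increase $\mathcal J$, so $\widehat\beta$ also minimizes its criterion over $\mathcal S^J$.

Call $\mathcal S$ *saturated* if it contains the splines of degree $2s-1$ with knots at the observed times. These splines include the representers of evaluation at those times (Wahba, 1990, Chapter 1). Orthogonal projection onto a saturated $\mathcal S$ therefore preserves $\mathcal L_n$, and $\widehat\beta$ then minimizes its criterion over all of $W^J$.

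## 3 Statistical Properties

We use the losses of Anonymous (2026), together with an in-sample version:

$$\mathcal P_n(h)=\bar{\mathbb E}h(X)^2,\qquad \widehat{\mathcal P}_n(h)=\widehat{\mathbb E}h(X)^2,\qquad \mathcal A(h)=\sum_i\int_0^1h_i(t)^2\,dt.$$

Proofs are in Appendix A.

We first note that dependence alone is easy to handle if the leverage condition is kept. For this statement only, take any deterministic basis, write $\beta_\theta(X)=z(X)^\top\theta$, and use any deterministic penalty $\theta^\top P\theta$ with $P\succeq0$. Let $G_n=\bar{\mathbb E}zz^\top$. Let $\beta^*=\beta_{\theta^*}$ be deterministic, with $|\beta^*(X_r)|\le B$ almost surely for a constant $B$.

**Proposition 1 (General penalties).** *Suppose that deterministic $\Gamma_n\succ0$ and $\ell_n$ satisfy $\Pr(G_n+P\succeq\Gamma_n)\to1$ and $z(X_r)^\top\Gamma_n^{-1}z(X_r)\le\ell_n^2$ almost surely for all $r$. Put*

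$$w_n=\mathbb E\mathcal P_n(\beta^*-\beta^0)+n^{-1}\operatorname{tr}(\Gamma_n^{-1}\mathbb EG_n)+\theta^{*\top}P\theta^*.$$

*If $\ell_n^2w_n\to0$, the penalized fit exists and is unique with probability tending to one, and its $\mathcal P_n$-error is $O_p(w_n)$.*

For i.i.d. data, $\Gamma_n=G_n$ recovers the bound in Theorem 1 of Anonymous (2026). We now return to the penalty (2) and discard the conditions on the design. Fix $R_0\ge1$.

**(B1)** The truth satisfies $\max_i\|\beta_i^0\|\le R_0$.

**(B2)** The penalty weight satisfies $\rho\ge\delta_n=(J/n)^{2s/(2s+1)}$. Some $\beta^*\in\mathcal B$ has $\max_i\|\beta_i^*\|\le R_0$, and at least one of $\mathcal P_n(\beta^*-\beta^0)$ and $\widehat{\mathcal P}_n(\beta^*-\beta^0)$ is at most $R_0^2\rho$.

The approximation requirement holds on every schedule when $\mathcal S$ is saturated: take $\beta^*$ to be the projection of $\beta^0$. For fixed $J$ and a bounded time density, it also holds for uniform splines of fixed degree at least $s$ and dimension $M\gtrsim\rho^{-1/(2s)}$, after enlarging $R_0$ (Schumaker, 2007, Chapter 6). Define

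$$a_n^2=\mathcal A(\beta^*-\beta^0),\qquad \bar\kappa_n=\inf_{0\ne h\in\mathcal B}\frac{\mathcal P_n(h)+\rho\mathcal J(h)}{\mathcal A(h)}.$$

The constant $\bar\kappa_n$ is always positive. It is at least the constant $\kappa_n$ of Anonymous (2026), which omits the penalty.

**Theorem 1 (Estimation error).** *Assume B1. There is a constant $C=C(s,R_0)$ such that, for all $n\ge J\ge2$ and every schedule, the following hold with probability at least $1-1/n$, simultaneously for all $(\mathcal S,\rho,\beta^*)$ satisfying B2.*

*(a) If $s=1$ and $\mathcal S$ is saturated, then $\mathcal P_n(\widehat\beta-\beta^0)\le C\rho$.*

*(b) For every $s$, $\mathcal P_n(\widehat\beta-\beta^0)\le C\sqrt J\,\rho$.*

*(c) For every $s$, $\mathcal P_n(\widetilde\beta-\beta^0)\le C\rho$.*

*The $\mathcal A$-error is at most $2a_n^2+C\rho/\bar\kappa_n$ in (a) and (c), and at most $2a_n^2+C\sqrt J\rho/\bar\kappa_n$ in (b).*

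Because the bounds are simultaneous, the basis and penalty weight may be chosen from the data, subject to B2. With $\rho=\delta_n$, parts (a) and (c) give consistency in $\mathcal P_n$ as soon as $n/J\to\infty$.

Prediction does not pay the factor $\sqrt J$. Let $\mathcal E_n$ be the $Q_n$-average Kullback–Leibler divergence from the true outcome law to the fitted one. Let $\mathcal Q_n$ be the $Q_n$-average squared error of the win probability.

**Theorem 2 (Prediction log-loss error).** *On the event of Theorem 1 and under B2, both estimators satisfy $\mathcal E_n,\mathcal Q_n\le C\rho$.*

The next result shows that the $\mathcal P_n$-bounds of Theorem 1 are sharp at $\rho=\delta_n$, already for i.i.d. designs. Here $c>0$ depends only on $s$, and $\rho$ is deterministic.

**Theorem 3 (Sharpness).**

*(a) For all $n\ge J\ge2$, there is an i.i.d. design on which every estimator has $\mathcal P_n$-error at least $c\delta_n$, with probability at least $1/8$, for some truth satisfying B1.*

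*(b) Let $s\ge2$, $J\to\infty$, $\rho\to0$ and $n\rho/J\to\infty$. There are i.i.d. designs and constant abilities in $\{-1,0,1\}$ such that, with probability tending to one,*
$$\mathcal P_n(\widehat\beta-\beta^0)\ge c\sqrt J\,\rho$$
*for every $\mathcal S$ containing the affine functions.*

*(c) Let $s\ge2$, $J\to\infty$ and $n/J^{s+1}\to\infty$, and let $\mathcal S$ be saturated. For every positive sequence $\rho\to0$, there are i.i.d. designs and constant abilities in $\{-1,0,1\}$ such that $\mathcal P_n(\widehat\beta-\beta^0)\ge cJ^{1/(4s+2)}\delta_n$ with probability tending to one.*

For example, the curvature-penalized fit with $\rho=\delta_n$ can be inconsistent throughout $J\ll n\lesssim J^{13/8}$. The first-order fit is consistent on the same data.

The difference comes from clipping. Clipping a trajectory never increases a first-order penalty, but it can increase a higher-order one. Under a higher-order penalty, an item that meets different opponents at two nearby dates acts as a lever. Modest shrinkage of those opponents tilts its trajectory and produces large errors at other dates.

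We finish with weakening designs.

**Corollary 1.** *Fix $J$ and $\alpha\ge0$, and assume B1 and B2 with $\rho=\delta_n$. Suppose that for a constant $c_1>0$, with probability tending to one,*

$$\bar{\mathbb E}\big[\mathbf 1\{T\in U\}(u_I-u_{I'})^2\big]\ge c_1|U|^{1+\alpha}\tag{3}$$

*for all intervals $U\subset[0,1]$ and all unit vectors $u\perp\mathbf 1_J$. Then*

$$\mathcal A(\widehat\beta-\beta^0)=O_p\big(n^{-4s^2/\{(2s+1)(2s+\alpha)\}}\big).$$

Condition (3) follows from the hypothesis $\kappa_n\gtrsim M^{-\alpha}$ in Corollary 2 of Anonymous (2026), when that hypothesis holds for uniform splines of every dimension $M$. To see this, apply it to $u$ times a B-spline supported in $U$, with $M\asymp1/|U|$. Since $4s^2>(2s-\alpha)(2s+\alpha)$, the new rate is strictly faster for every $\alpha>0$. For $s=2$ and $\alpha=1$, it is $n^{-16/25}$ in place of $n^{-3/5}$.

## 4 Discussion

With a Sobolev penalty, the dynamic BT fit can be analyzed on every schedule, and the order of the penalty determines how the error depends on the number of items. Theorem 1 requires that low-degree polynomials be penalized and that $\rho\ge\delta_n$. For other penalties we prove only Proposition 1, which keeps a leverage condition.

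Our lower bounds concern the worst schedule and the loss $\mathcal P_n$. We do not claim that Corollary 1 is optimal. In the regime of Theorem 3(c), the worst-case loss of $\widehat\beta$ under the best vanishing penalty weight lies between the factors $J^{1/(4s+2)}$ and $J^{1/2}$, and its exact order remains open.

## Appendix A: Proofs

Write $\xi=Y-\sigma\{\beta^0(X)\}$ and $\nu=\widehat{\mathbb E}-\bar{\mathbb E}$. Let $[u]_b$ denote $u$ clipped to $[-b,b]$. In A.2–A.5, constants $c,C$ depend only on $s$ and $R_0$ unless indicated.

### A.1 Proof of Proposition 1

Let $D=\operatorname{tr}(\Gamma_n^{-1}\mathbb EG_n)$. Orthogonality of martingale differences gives

$$\mathbb E\|\Gamma_n^{-1/2}\nu(zz^\top)\Gamma_n^{-1/2}\|_F^2\le\ell_n^2D/n\to0,\qquad \mathbb E\|\Gamma_n^{-1/2}\widehat{\mathbb E}\xi z\|_2^2\le D/n.$$

Hence, with probability tending to one, $H=\widehat{\mathbb E}zz^\top+P$ satisfies $H\succeq(G_n+P)/2\succeq\Gamma_n/2$. The gradient of the criterion at $\theta^*$ is

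$$-\widehat{\mathbb E}\xi z+\widehat{\mathbb E}\big[\{\sigma(\beta^*(X))-\sigma(\beta^0(X))\}z\big]+2P\theta^*.$$

Its three terms have squared $H^{-1}$-norms $O_p(D/n)$, at most $\widehat{\mathcal P}_n(\beta^*-\beta^0)$, and at most $4\theta^{*\top}P\theta^*$, respectively. The gradient therefore has norm $O_p(\sqrt{w_n})=o_p(1/\ell_n)$.

On the ellipsoid $\|\theta-\theta^*\|_H^2\le1/(2\ell_n^2)$, the observed log odds move by at most one, so the Hessian is at least $\sigma'(B+1)H$. By convexity, with probability tending to one the unique minimizer lies inside this ellipsoid, and $\|\widehat\theta-\theta^*\|_H^2=O_p(w_n)$. The claim follows from $G_n\preceq2H$. ∎

### A.2 A uniform deviation bound

Let $\psi(u)=\min(u^2,|u|)$, $\mathcal H(h)=\bar{\mathbb E}\psi\{h(X)\}$ and $\widehat{\mathcal H}(h)=\widehat{\mathbb E}\psi\{h(X)\}$. Then

$$\mathcal H(h)\le\mathcal P_n(h)\le(1+2\|h\|_\infty)\mathcal H(h).\tag{4}$$

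We need a deviation bound that becomes small when $h$ is supported on few items. We therefore measure size with an exponent close to one:

$$\|h\|_*=\Big(J^{-1}\sum_i\|h_i\|^{10/9}\Big)^{9/10},\qquad r(h)=\max\{\|h\|_*,J^{-9/10}\},$$

$$\Phi(h)=\delta_n\{r(h)^{2/(2s+1)}+r(h)^{11/10}\}.$$

**Lemma 1.** *For $R,\eta>0$, the functions $x\mapsto h(x)$ with $\|h\|_*\le R$ have a uniform $\eta$-net of log-cardinality at most*
$$N(\eta)=CJ\min\{(R/\eta)^{1/s},(R/\eta)^{11/10}\}.$$

*Proof.* By Birman & Solomjak (1967), the ball $\{\|f\|\le b\}$ has a uniform $\eta$-net of log-cardinality at most $C(b/\eta)^{1/s}$.

Fix $a\in\{1/s,11/10\}$ and put $q=(R/\eta)^a$. Let $S=\{i:\|h_i\|>\eta\}$. Replace the coordinates outside $S$ by zero. For $i\in S$, let $k_i=\lceil(\|h_i\|/\eta)^{1/s}\rceil$, and replace $h_i$ by a point of an $\eta$-net of the ball of radius $\eta k_i^s$. That net has at most $e^{Ck_i}$ points.

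Since $1/s\le a<10/9$, Jensen's inequality gives $\sum_{i\in S}k_i\le2Jq$. For a given $S$, there are thus at most $2^{2Jq}$ sequences $(k_i)$, and at most $e^{CJq}$ approximants for each sequence.

Also $|S|\le Jy$, where $y=\min\{1,(R/\eta)^{10/9}\}$. The number of such sets is at most $(e/y)^{Jy}$, and $y\log(e/y)\le Cy^{9a/10}\le Cq$. We have built a $C\eta$-net of log-cardinality $CJq$. Rescaling $\eta$ finishes the proof. ∎

**Lemma 2.** *Let $f(u,x,y)$ be measurable and 1-Lipschitz in $u$, with $f(0,x,y)=0$. Write $f(h)=f\{h(X),X,Y\}$. For $\epsilon\in(0,1]$, with probability at least $1-1/(4n)$,*
$$\nu f(h)\le\epsilon\{\widehat{\mathcal H}(h)+\mathcal H(h)\}+C_\epsilon\Phi(h)\qquad\text{for all }h\in W^J.$$

*Proof.* Let $|F|\le b$ and $0<\lambda\le1/b$. Since $e^u\le1+u+u^2$ for $|u|\le1$, successive conditioning gives $\mathbb E\exp(n\lambda\nu F-n\lambda^2\bar{\mathbb E}F^2)\le1$. For a fixed class of at most $e^N$ such functions, with probability at least $1-e^{-\zeta}$, every member satisfies

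$$\nu F\le\lambda\bar{\mathbb E}F^2+\frac{N+\zeta}{n\lambda}.\tag{5}$$

Optimizing $\lambda$, or using $\nu F\le2b$ when $N+\zeta>n$, gives with the same probability

$$\nu F\le2b\sqrt{(N+\zeta)/n}.\tag{6}$$

Fix an integer $j\ge0$. Set $R=2^jJ^{-9/10}$, $\zeta=j+\log(20n)$ and $\gamma=\epsilon/34$. Consider $h$ with $\|h\|_*\le R$, so that $|h(X)|\le C2^j$. Suppressing $(x,y)$, write $f=\sum_{k\ge0}f_k$, where

$$f_0(u)=f([u]_1),\qquad f_k(u)=f([u]_{2^k})-f([u]_{2^{k-1}})\quad(k\ge1).$$

Each $f_k$ is 1-Lipschitz and bounded by $2^k$. For $k\ge1$, it vanishes on $|u|\le2^{k-1}$. Only indices $k\le j+C$ contribute.

*Large values.* For $k\ge1$, approximate $h$ by $h'$ from a $\gamma2^k$-net, and let $\chi_k=\mathbf 1\{|h(X)|>2^{k-2}\}$. Both $f_k(h)$ and $f_k(h')$ vanish when $\chi_k=0$. Hence $|f_k(h)-f_k(h')|\le\gamma2^k\chi_k$ and $f_k(h')^2\le4^k\chi_k$. Apply (5) to the net with $\lambda=\gamma2^{-k}$ and with $\zeta+k$ in place of $\zeta$:

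$$\nu f_k(h)\le2\gamma2^k(\widehat{\mathbb E}+\bar{\mathbb E})\chi_k+\frac{2^k\{N(\gamma2^k)+\zeta+k\}}{\gamma n}.$$

We have $\sum_{k\ge1}2^k\chi_k\le16\psi\{h(X)\}$. Using the exponent $11/10$ in Lemma 1, we obtain

$$\sum_{k\ge1}\nu f_k(h)\le32\gamma\{\widehat{\mathcal H}(h)+\mathcal H(h)\}+C_\epsilon\frac{JR^{11/10}+2^j\zeta}{n}.\tag{7}$$

*Small values.* Let $\eta_0^2=\delta_nR^{2/(2s+1)}$ and $\eta_l=2^{-l}\eta_0$. Lemma 1 gives $N(\eta_l)\le Cn\eta_0^22^{l/s}$. Approximate $h$ by $h^{[l]}$ from an $\eta_l$-net. Since $f_0(u)^2\le\psi(u)$, inequality (5) with $\lambda=\gamma$ gives

$$\nu f_0(h^{[0]})\le2\gamma\mathcal H(h)+C_\epsilon(\eta_0^2+\zeta/n).$$

For $l\ge1$, the differences $f_0(h^{[l]})-f_0(h^{[l-1]})$ are bounded by $3\eta_l$, and there are at most $e^{2N(\eta_l)}$ of them. Apply (6) to them with $\zeta+l$ in place of $\zeta$. The resulting bounds sum to at most $C(\eta_0^2+\eta_0\sqrt{\zeta/n})$. The approximations converge uniformly, so

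$$\nu f_0(h)\le2\gamma\mathcal H(h)+C_\epsilon(\eta_0^2+\zeta/n).\tag{8}$$

*Combining the bounds.* For a given $j$, the events used fail with total probability at most $3e^{-\zeta}$. The sum over $j\ge0$ is at most $1/(4n)$. We have $J/n\le\delta_n$ and $j2^j\le CJR^{11/10}$. Moreover,

$$\frac{2^j\log(20n)}n=\delta_nR\,\frac{\log(20n)}{J^{1/10}(n/J)^{1/(2s+1)}}\le C\delta_nR,$$

because the denominator is at least a fixed positive power of $n$. The remainders in (7) and (8) are therefore at most $C_\epsilon\delta_n(R^{2/(2s+1)}+R^{11/10})$. For arbitrary $h$, the least admissible $j$ has $R\le2r(h)$. ∎

### A.3 Proofs of Theorem 1(b), Theorem 1(c) and Theorem 2

By B1, $|\beta^0(X)|\le2c_sR_0$. Suppressing $X$, define

$$g(u)=\sigma\{\beta^0(X)+u\}-\sigma\{\beta^0(X)\},\qquad K(u)=\int_0^ug(y)\,dy.$$

The function $g$ has the sign of $u$. With $c_0=\sigma'(2c_sR_0+1)/2$,

$$c_0\min(|u|,1)\le|g(u)|\le\min(|u|,1),\qquad c_0\psi(u)\le K(u)\le\psi(u).\tag{9}$$

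Apply Lemma 2 to $\pm\psi(u)/2$ with $\epsilon=1/6$, and to $\pm\xi u$ with $\epsilon=c_0/6$. Note that $\bar{\mathbb E}\xi h(X)=0$. With probability at least $1-1/n$, all $h\in W^J$ then satisfy

$$\mathcal H(h)\le2\widehat{\mathcal H}(h)+C\Phi(h),\qquad \widehat{\mathcal H}(h)\le2\mathcal H(h)+C\Phi(h),\tag{10}$$

$$|\widehat{\mathbb E}\xi h(X)|\le\tfrac12c_0\widehat{\mathcal H}(h)+C\Phi(h).\tag{11}$$

This is the event of Theorem 1. The rest of the argument is deterministic.

We use the identity

$$\mathcal L_n(\beta^0+h)-\mathcal L_n(\beta^0)=\widehat{\mathbb E}[K\{h(X)\}-\xi h(X)].\tag{12}$$

For $h^*=\beta^*-\beta^0$, conditions B1 and B2 give $\Phi(h^*)\le C\rho$ and $\|h^*\|_\infty\le C$. By B2, (10) and (4), both $\widehat{\mathcal H}(h^*)$ and $\mathcal P_n(h^*)$ are at most $C\rho$. By (9), (11) and (12), either criterion at $\beta^*$ is at most $\mathcal L_n(\beta^0)+C\rho$.

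Let $v$ be the error of either estimator. Then $r(v)\le1+\mathcal J(v)^{1/2}$ and $\mathcal J(\beta^0+v)\ge\mathcal J(v)/2-R_0^2$. Comparing the minimizer with $\beta^*$ gives

$$\tfrac12c_0\widehat{\mathcal H}(v)+\tfrac12\rho\mathcal J(v)\le C\rho\{1+\mathcal J(v)^{11/20}\}.$$

For $\widetilde\beta$, the left side also includes $\rho\|\widetilde\beta\|_\infty^2$. Since $11/20<1$, this inequality and (10) yield

$$\mathcal J(v)\le C,\qquad\mathcal H(v)\le C\rho,\qquad\|\widetilde\beta\|_\infty\le C.\tag{13}$$

The first bound implies $\|v\|_\infty\le C\sqrt J$. Parts (b) and (c) now follow from (4).

Theorem 2 follows from (9) and (13), because $\mathcal E_n=\bar{\mathbb E}K\{v(X)\}$ and $\mathcal Q_n=\bar{\mathbb E}g\{v(X)\}^2$.

Finally, $v-h^*\in\mathcal B$, so

$$\mathcal A(v)\le2a_n^2+\frac2{\bar\kappa_n}\{\mathcal P_n(v-h^*)+\rho\mathcal J(v-h^*)\}\le2a_n^2+\frac C{\bar\kappa_n}\{\mathcal P_n(v)+\rho\}.$$

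Thus each $\mathcal A$-bound follows from the corresponding $\mathcal P_n$-bound. ∎

### A.4 Proof of Theorem 1(a)

Let $s=1$ and $v=\widehat\beta-\beta^0$. For $m\ge0$, define

$$\phi_m(u)=[u]_{2^{m+1}}-[u]_{2^m},\qquad h_i^m=\phi_m\circ v_i,\qquad E_m=\mathcal J(h^m).$$

Let $p_m$ be the fraction of items with $\|v_i\|_\infty>2^m$. These are exactly the items with $h_i^m\ne0$.

*Step 1: testing the score equation with one layer.* The function $\phi_m$ is nondecreasing and 1-Lipschitz. Hence $h^m(X)$ lies between $0$ and $v(X)$, and (9) gives

$$g\{v(X)\}\,h^m(X)\ge c_0\psi\{h^m(X)\}.$$

Almost everywhere, $(h_i^m)'=v_i'\,\mathbf 1\{2^m<|v_i|<2^{m+1}\}$. Also $u\phi_m(u)\ge\phi_m(u)^2$. Therefore $h_i^m\in W$ and

$$\langle v_i,h_i^m\rangle\ge\|h_i^m\|^2.$$

This is the step that requires a first-order penalty. It implies $E_m\le\mathcal J(v)\le C$, and so $r(h^m)\le C$.

Since $\mathcal S$ is saturated, $\widehat\beta$ minimizes its criterion over $W^J$. The derivative in the direction $h^m$ therefore vanishes:

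$$\widehat{\mathbb E}\big[(g\{v(X)\}-\xi)h^m(X)\big]+\frac{2\rho}J\sum_i\langle\beta_i^0+v_i,h_i^m\rangle=0.$$

By B1, $J^{-1}\sum_i|\langle\beta_i^0,h_i^m\rangle|\le R_0\|h^m\|_*$. With (11), we get

$$\tfrac12c_0\widehat{\mathcal H}(h^m)+2\rho E_m\le C\Phi(h^m)+2\rho R_0\,r(h^m).$$

Using (10), $\delta_n\le\rho$ and $r(h^m)\le C$, we conclude that

$$\mathcal H(h^m)/\rho+E_m\le C\,r(h^m)^{2/3}.\tag{14}$$

*Step 2: using the support of the layer.* Suppose $h^m\ne0$. Then $p_m\ge1/J$, and Hölder's inequality gives $\|h^m\|_*\le p_m^{2/5}E_m^{1/2}$. Thus

$$r(h^m)\le p_m^{2/5}\max(E_m,p_m)^{1/2}.$$

If $E_m\ge p_m$, then (14) gives $E_m\le Cp_m^{4/15}E_m^{1/3}$, so $E_m\le Cp_m^{2/5}$. In either case, $\max(E_m,p_m)\le Cp_m^{2/5}$, and hence $r(h^m)\le Cp_m^{3/5}$. Substituting in (14),

$$\mathcal H(h^m)/\rho+E_m\le Cp_m^{2/5}.\tag{15}$$

This also holds when $h^m=0$.

*Step 3: iteration.* An item with $\|v_i\|_\infty>2^{m+1}$ has $\|h_i^m\|_\infty=2^m$, so $\|h_i^m\|^2\ge4^m/c_s^2$. Consequently,

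$$p_{m+1}\le c_s^24^{-m}E_m\le C4^{-m}p_m^{2/5}.$$

The numbers $y_m=2^{10m/3}p_m$ satisfy $y_0\le1$ and $y_{m+1}\le Cy_m^{2/5}$, so they are bounded by a constant. Then (15) gives $\mathcal H(h^m)\le C\rho2^{-4m/3}$. Since $\|h^m\|_\infty\le2^m$, inequality (4) gives

$$\mathcal P_n(h^m)\le C\rho\,2^{-m/3}.$$

The coordinatewise clipped error $[v]_1$ satisfies $\mathcal P_n([v]_1)\le3\mathcal H(v)\le C\rho$. Since $v=[v]_1+\sum_{m\ge0}h^m$, Minkowski's inequality yields

$$\mathcal P_n(v)^{1/2}\le C\rho^{1/2}\Big(1+\sum_{m\ge0}2^{-m/6}\Big)\le C\rho^{1/2}.\qquad∎$$

### A.5 Proof of Theorem 3

Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$. For an integer $m$ and $1\le k\le m$, put $t_k=(k-1/2)/m$ and $\varphi_k(t)=\varphi\{m(t-t_k)\}$.

**Part (a).** Form $\lfloor J/2\rfloor$ disjoint pairs, and sample the pair and the time independently and uniformly. Let $m=\lceil(n/J)^{1/(2s+1)}\rceil$. Give pair $l$ the abilities $\pm f_l/2$, where

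$$f_l=a\,m^{-s}\sum_k\omega_{lk}\varphi_k,\qquad\omega_{lk}\in\{-1,1\}.$$

A leftover item has ability zero. For a small constant $a$, condition B1 holds. Changing one sign then changes the law of the sample by Kullback–Leibler divergence at most $Ca^2(n/J)m^{-2s-1}\le1/2$.

By Assouad's lemma and Pinsker's inequality (Tsybakov, 2009, Theorem 2.12), any estimate of the signs has expected error fraction at least $1/4$ for some $\omega$. The fraction is then at least $1/8$ with probability at least $1/8$. Estimate $\omega_{lk}$ by the sign of the $L^2$ inner product of $\varphi_k$ with the fitted log odds of pair $l$. An error fraction of $1/8$ forces a $\mathcal P_n$-error of at least $cm^{-2s}\ge c'\delta_n$.

**Part (b).** Item 1 has ability zero. Disjoint groups $U_+$ and $U_-$, each of size $\lfloor(J-1)/2\rfloor$, have abilities $+1$ and $-1$. A leftover item has ability zero and never plays. For a small constant $\gamma>0$, set

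$$\tau=\frac1{\gamma\sqrt J},\qquad\pi=\frac{\gamma\rho}{\sqrt J}.$$

Each comparison is between item 1 and a uniformly chosen member of $U_+\cup U_-$. With probability $1-\pi$ it is *regular*: its time is $0$ for an opponent in $U_-$ and $\tau$ for an opponent in $U_+$. Otherwise its time is uniform on $[0,1]$. The statements below hold with probability tending to one. Since $n\pi\to\infty$, the fraction of irregular comparisons is at most $2\pi$.

*A candidate fit.* Let $b_1(t)=1-2t/\tau$ and $b_i=0$ for $i\ne1$. This reproduces the true log odds in every regular comparison. Its log-odds error elsewhere is at most $2+2/\tau\le3\gamma\sqrt J$. Also $\mathcal J(b)=(1+4\gamma^2J)/J\le5\gamma^2$. The logistic loss is 1-Lipschitz, so

$$\mathcal L_n(\widehat\beta)-\mathcal L_n(\beta^0)+\rho\mathcal J(\widehat\beta)\le11\gamma^2\rho.\tag{16}$$

*A lower bound on the loss.* For opponent $i$, let $N_i$ be the number of regular comparisons, $\Xi_i$ the sum of their residuals $\xi$, and $u_i$ their common fitted log-odds error. Their contribution to $n\{\mathcal L_n(\widehat\beta)-\mathcal L_n(\beta^0)\}$ is $F_i(u_i)$, where $F_i(u)=N_iK(u)-\Xi_iu$.

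Let $q_i$ be the true win probability. Put $Z_i=\Xi_i^2/\{N_iq_i(1-q_i)\}$, with $Z_i=0$ if $N_i=0$. Then $\mathbb EZ_i\le1$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so $\inf F_i\ge-Z_i$. Furthermore,

$$K(u)-2K(u/2)=\int_0^{u/2}\!\!\int_0^{u/2}K''(y+y')\,dy\,dy'\ge c\min(u^2,1).$$

Hence

$$F_i(u)=N_i\{K(u)-2K(u/2)\}+2F_i(u/2)\ge cN_i\min(u^2,1)-2Z_i.$$

Each irregular comparison contributes at least $-2$, because losses are nonnegative and the loss at the truth is below 2. Since $\sum_iZ_i/n=O_p(J/n)=o_p(\rho)$ and $\pi=o(\rho)$, inequality (16) gives

$$\frac cn\sum_iN_i\min(u_i^2,1)+\rho\mathcal J(\widehat\beta)\le12\gamma^2\rho.\tag{17}$$

*The trajectory of item 1.* By (17), we can fix $\gamma$ so small that at most $J/8$ items have $\|\widehat\beta_i\|_\infty>1/4$. Since $n/J\to\infty$, only $o_p(J)$ opponents have $N_i<n/(2J)$. By (17) again, only $O(\rho J)=o(J)$ of the remaining opponents have $|u_i|>1/4$.

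Each of $U_+$ and $U_-$ therefore contains an item with $\|\widehat\beta_i\|_\infty\le1/4$ and $|u_i|\le1/4$. It follows that $\widehat\beta_1(0)\ge1/2$ and $\widehat\beta_1(\tau)\le-1/2$, so $\|\widehat\beta_1'\|_\infty\ge\gamma\sqrt J$. Inequality (17) also gives $\|\widehat\beta_1\|\le4\gamma\sqrt J$.

For $s\ge2$, the embedding $W\subset C^1[0,1]$ is compact, so Ehrling's lemma gives $\|f'\|_\infty\le\|f\|/8+C\|f\|_{L^2}$ for all $f\in W$. Thus $\|\widehat\beta_1\|_{L^2}\ge c\sqrt J$. At least half of the opponents have $\|\widehat\beta_i\|_\infty\le1/4$, so the uniform-time part of the design gives

$$\mathcal P_n(\widehat\beta-\beta^0)\ge\frac\pi2\big(\|\widehat\beta_1\|_{L^2}-5/4\big)^2\ge c\sqrt J\,\rho.$$

**Part (c).** Let $\rho_1=\delta_nJ^{-s/(2s+1)}$. Then $n\rho_1/J\to\infty$ and

$$\sqrt J\rho_1=(J/n)\rho_1^{-1/(2s)}=J^{1/(4s+2)}\delta_n.$$

For those $n$ with $\rho\ge\rho_1$, use part (b).

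For the others, take $\beta^0=0$ and $m=\lfloor a\rho_1^{-1/(2s)}\rfloor$, with $a$ a small constant. Sample uniformly from the $A=m\lfloor J/2\rfloor$ cells formed by the disjoint pairs and the times $t_k$. Since $J\le n^{1/3}$ eventually, we have $n/A\gtrsim n^{1/2}$. With probability tending to one, all cell counts $N_{lk}$ therefore lie in $[n/(2A),2n/A]$.

Let $\bar\xi_{lk}$ be the mean residual in a cell, and put $V=n^{-1}\sum N_{lk}\bar\xi_{lk}^2$. Given the counts, the terms $N_{lk}\bar\xi_{lk}^2$ are independent, with mean $1/4$ and bounded variance. Hence $V\ge A/(8n)$ with probability tending to one.

Consider the candidate that gives pair $l$ the abilities $\pm2\sum_k\bar\xi_{lk}\varphi_k$. Since $K(u)\le u^2/8$, its excess loss (12) is at most $-2V$. Its penalty is at most $C\rho m^{2s}V$, which is at most $V$ for small $a$. Because $\widehat\beta$ minimizes over $W^J$, its excess loss is at most $-V$.

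By (12) and Cauchy–Schwarz, that excess loss is at least $-\{V\widehat{\mathcal P}_n(\widehat\beta)\}^{1/2}$. Therefore

$$2\mathcal P_n(\widehat\beta)\ge\widehat{\mathcal P}_n(\widehat\beta)\ge V\ge cJ^{1/(4s+2)}\delta_n.\qquad∎$$

### A.6 Proof of Corollary 1

Here constants may also depend on $J$ and $c_1$. Work on the event (3), and let $m=\rho^{-1/(2s+\alpha)}$, which tends to infinity.

Consider a time window of length $1/m$. Apply (3) to normalized, centered indicators of sets of items. This shows that every cut is crossed by a pair with $Q_n$-mass at least $cm^{-1-\alpha}$ in the window. The pairs with at least this mass therefore contain a spanning tree.

Let $L=2sJ^{J-2}$, and partition $[0,1]$ into intervals $U$ with lengths between $L/m$ and $2L/m$. Each $U$ contains $sJ^{J-2}$ windows separated by at least $1/m$. There are $J^{J-2}$ spanning trees, so one tree serves $s$ of these windows.

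Take a centered $h\in W^J$, and write

$$P_U=\bar{\mathbb E}[\mathbf 1\{T\in U\}h(X)^2],\qquad D_U=\sum_i\int_U(h_i^{(s)})^2.$$

For an edge $ij$ of the tree, put $f=h_i-h_j$. Each of the $s$ windows contains a point where $f^2\le Cm^{1+\alpha}P_U$. On $U$, the function $f$ differs from its Taylor polynomial of degree $s-1$ by at most $C(m^{1-2s}D_U)^{1/2}$. Lagrange interpolation of that polynomial at the $s$ separated points gives

$$\sup_Uf^2\le C(m^{1+\alpha}P_U+m^{1-2s}D_U).$$

Summing along the tree and using centering gives the same bound for $\sup_U\sum_ih_i^2$. Integrating over $U$ and summing over the partition,

$$\mathcal A(h)\le C\{m^\alpha\mathcal P_n(h)+m^{-2s}\mathcal J(h)\}.$$

Take $h=\widehat\beta-\beta^0$. Theorem 1(b) and (13) bound the right side by $C\rho^{2s/(2s+\alpha)}$. Substituting $\rho=\delta_n$ completes the proof. ∎
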